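# Ratcheting Fairness: The Cost of Repairing Groups One at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A screen that ranks payments by loss per unit of value blocks some accounts that another accepted rule would pass. Tavory et al. call these blocks objections. They show that an update raises no subgroup's objection level exactly when no contested block becomes more likely. Under this protection, every release is permanent. We ask what repeated updates cost when overburdened groups come to light one at a time.

Suppose one joint repair could bring every named group down to the overall objection level while retaining a fraction $r$ of the contested blocks. We allow the sequential repair to leave each named group at $\kappa>1$ times the overall level. For every retention floor of at least $1/\kappa$, we determine exactly when the floor can be guaranteed and give an optimal rule. At $\kappa=5/4$, the threshold for a 95% floor is $r\approx97.5\%$.

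For all $r$ and $\kappa$, the best guarantee lies between $r^p$ and $e\,r^p$, where $p=\kappa/(\kappa-1)$. At $\kappa=5/4$, sequential repair therefore raises retention to the fifth power. Audits that mix count, value, and loss units raise it to the fifteenth.

## 1 Introduction

A payment screen gives up value when it blocks a good account and suffers loss when it passes a bad one. Write $a$ and $b$ for an account's expected value and loss. Under a budget on blocked value, the baseline policy $\pi_0$ blocks in decreasing order of the yield $b/a$. The loss it prevents is its capture.

Tavory, Sheena, Bar, and Zagdansky [1] compare this policy with accepted criteria, such as ranking by the harm $b$ alone. An indicator $q$ marks the accounts that some criterion can pass at the same budget, and a block of such an account is an objection. They prove that a policy $\pi$ raises no subgroup's objection level if and only if $q\pi\le q\pi_0$. This covers groups that nobody has yet thought to examine.

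Their common contraction multiplies every level by one factor, so it leaves ratios between levels unchanged. A group that carried three times the overall level still does. When that group is discovered, the screen needs a selective release. The repaired policy then becomes the reference for the next update. If that update must also protect every subgroup, it cannot restore any block that the first repair released.

Our question is how much of the screen survives this ratchet, compared with one repair that knew all the groups in advance. The difficulty is that releasing blocks in one group raises the share of objections carried by others, which can force further releases.

**Contributions.** Our results hold for arbitrarily many overlapping groups.

1. **The exact frontier at high floors.** One integral inequality decides whether a floor $\rho\ge1/\kappa$ can be guaranteed (Theorem 3.1). The optimal rule releases fastest where it has already released most.
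2. **A power law for every rule.** Contracting each overburdened group retains $r^p$, by a standard potential argument. We prove that no protected rule improves this guarantee by more than a factor $e$, for any $r$ and $\kappa$ (Theorem 4.1).
3. **Compounding across units.** With audits in $d$ measurement units, the optimal exponent is $dp$ (Theorem 5.1).
4. **Optimality of common contraction for gap targets.** If each named gap must shrink by a factor $s$, two groups can force any protected rule down to retention $s$, even when a joint repair loses almost nothing (Proposition 2.1).

**Paper outline.** Section 2 defines protected repair and treats gap targets. Sections 3 and 4 prove the exact frontier and the power law. Section 5 treats several units. Section 6 discusses earlier work and limitations.

## 2 Protected Sequential Repair

**Retention.** Freeze $\pi_0$ and $q$. Let $U$ be the audit unit (count, value, or loss), with $E[U]<\infty$ and $E[q\pi_0U]>0$. For a measurable set $G$ of accounts, put

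$$
\alpha(G)=\frac{E[\mathbf 1_GU]}{E[U]},\qquad
\mu(G)=\frac{E[\mathbf 1_Gq\pi_0U]}{E[q\pi_0U]},\qquad
\ell=\frac{E[q\pi_0U]}{E[U]}.
$$

These are the set's share of the population, its share of baseline objections, and the overall baseline level. A group is a set with $\alpha(G)>0$.

Write a repaired policy's contested rates as $q\pi=t\,q\pi_0$, where the *keep rate* $t$ is a function with values in $[0,1]$. Its *retention* is $m(t)=\int t\,d\mu$. In the loss unit, this is the fraction of contested capture that remains. Replacement blocks on uncontested accounts enter no objection level, so we leave them aside.

The objection level of $G$ is $\ell\int_Gt\,d\mu/\alpha(G)$, and the overall level is $\ell\,m(t)$. The first is at most $\kappa$ times the second when

$$
\int_G t\,d\mu\le\kappa\,\alpha(G)\,m(t). \tag{1}
$$

We call (1) the *cap* for $G$.

**Protected rules.** An *audit* names finitely many groups $G_1,G_2,\dots$ in turn. After seeing $G_j$, a rule chooses a keep rate $t_j$ that meets the caps for $G_1,\dots,G_j$. The rule is *protected* if no update raises any group's level, whether or not that group has been named. By [1, Section 4], this means

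$$
1=t_0\ge t_1\ge t_2\ge\cdots\qquad\mu\text{-almost everywhere}.
$$

For $0<r<1$, an audit is *$r$-repairable* if some keep rate $t^*$ has $m(t^*)=r$ and meets all its caps with $\kappa=1$. The caps are homogeneous, so retention above $r$ also qualifies. A screen that could restore blocks would retain $r$ by refitting after each group.

Let $R_\kappa(r)$ be the supremum of the retentions that a protected rule can guarantee on every population and every $r$-repairable audit. The rule may know the population, $\kappa$, and $r$. We take its choice of rates to be deterministic, so an auditor can anticipate its responses. Random choices do not help in expectation, because an average of protected rules is a protected rule.

For example, take $\kappa=5/4$ and two attributes. Each is held by half the population and by 3% of the contested blocks. Under $\mu$, let the second be independent of the first attribute and of $t_1$. Name the group lacking the first attribute, then the group lacking the second. The holders must carry at least $3/8$ of the objections, so each repair multiplies retention by at most $0.03/(3/8)=0.08$. At most 0.64% remains. A joint repair reaches exact parity with retention 6%, by keeping all holders of either attribute and a mass $0.03^2$ of the rest.

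**A test population.** Our single-unit impossibility proofs use an atomless population with two types. A small fraction has $(a,b)=(1,1)$, and the rest has $(a,b)=(4,2)$. The budget equals the total value of the first type. The baseline blocks exactly that type, while the harm criterion randomizes over the second.

Every account is then contested, no replacement is available, and $m(t)$ is the retained fraction of total capture. The measure $\mu$ is uniform on the first type in every unit, and $\ell$ can be arbitrarily small.

Let $S$ be a set of first-type accounts. To *name $S$ with target $\tau\in[0,1]$* is to name its union with a fraction $\tau$ of the second type. This group has

$$
\alpha=\ell\mu(S)+(1-\ell)\tau. \tag{2}
$$

Suppose one set $H$ has $\mu(H)=r$ and every named set has target

$$
\tau=\mu(S\cap H)/r. \tag{3}
$$

Then the audit is $r$-repairable, since $t^*=\ell r+(1-\ell)\mathbf 1_H$ puts every named group exactly at the overall level.

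We also use Lyapunov's convexity theorem [2] in the following form. Given $t$, every set $S$ has subsets of any prescribed measure in $(0,\mu(S))$ on which $t$ has the same mean as on $S$.

**Gap targets.** Tavory et al. also consider shrinking a group's absolute gap to a fraction of its baseline value. For the gap between $G$ and its complement, and a fraction $s\in(0,1)$, this requires

$$
\Big|\int_Gt\,d\mu-\alpha(G)m(t)\Big|\le s\,\big|\mu(G)-\alpha(G)\big|. \tag{4}
$$

Common contraction, $t\equiv s$, meets (4) for every group. Seeing the groups does not improve its guarantee.

**Proposition 2.1 (Two groups force common contraction).** *Replace the caps by (4), and let $\varepsilon>0$. Against every protected rule, some audit with two groups forces retention at most $s+\varepsilon$, although a joint repair retains at least $1-\varepsilon$.*

*Proof.* Assume $\varepsilon<1$ and take $\ell\le\min(s,\varepsilon)$. Name a set $S$ of measure $\varepsilon$ with target $0$. By (4), the mean of $t_1$ on $S$ is at most $s+\ell$. Choose $S'\subset S$ with measure $s\varepsilon$ and the same mean, and name it with target $s\varepsilon$. Its baseline gap is zero. Hence $m(t_2)$ equals the mean of $t_2$ on $S'$, which is at most $s+\ell$.

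For the joint repair, use keep rate $1$ outside $S$, $0$ on $S\setminus S'$, and $z=(1-\varepsilon)/(1-s\varepsilon)$ on $S'$. Its retention is $z$, so the second gap is zero. For the first group, (4) reads $z\varepsilon(s-\ell)\le s\varepsilon(1-\ell)$, which holds. ∎

The second group had no tolerance at all. From now on we use the caps (1), where $\kappa>1$ gives every group some tolerance.

## 3 The Exact Frontier at High Floors

An operator typically fixes a floor near one and asks whether it can be kept. For $h>1$, define

$$
\Gamma(h)=h\ln\frac{h}{h-1}.
$$

**Theorem 3.1 (Exact frontier).** *Let $\kappa>1$, $0<r<1$, and $1/\kappa\le\rho<1$. Then $R_\kappa(r)\ge\rho$ if and only if*

$$
1-r\le\int_\rho^1\frac{dx}{\Gamma(\kappa x/r)}. \tag{5}
$$

*When (5) holds, the rule below guarantees retention $\rho$.*

As $r\to1$, sequential repair therefore loses $\Gamma(\kappa)+o(1)$ times as much as joint repair. This factor is about $2.01$ at $\kappa=5/4$. Table 1 evaluates the frontier at that tolerance.

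| Floor $\rho$ | Exact threshold for $r$ | Sufficient $r$ from the bound $r^5$ |
|---|---|---|
| 95% | 97.5% | 99.0% |
| 90% | 95.0% | 97.9% |
| 80% | 90.2% | 95.6% |

*Table 1: Joint retention needed to guarantee a floor at $\kappa=5/4$, rounded to one decimal. The last column uses the guarantee for group contraction in Section 4.*

**Algorithm.** While a named group $G$ violates its cap, lower the keep rate continuously according to

$$
\dot t=-(h-t)\quad\text{on }G\cap\{t>0\},\qquad h=\kappa\,m(t)/r. \tag{6}
$$

Stop when that cap holds. Cycle through all groups named so far, and deploy the limit of the decreasing keep rates. A block that has already been partly released is released faster, so the rule concentrates on accounts that recur in overburdened groups.

Each run is well defined. At time $\lambda$, the rate on $G$ is $(e^\lambda t_{\rm start}-\xi(\lambda))_+$. Here $\xi(0)=0$ and $\dot\xi=\xi+h$, a scalar equation whose right side is Lipschitz in $\xi$.

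*Proof of sufficiency.* Let $t^*$ be a joint repair for the whole audit. While $h>1$, define

$$
g(h,t)=\frac{\int_0^t(h-x)^{-1}dx}{\int_0^1(h-x)^{-1}dx},\qquad
\Psi=\int(1-t^*)\,g(h,t)\,d\mu .
$$

The potential $\Psi$ is nonnegative and starts at $1-r$.

For $1<h'<h$, the ratio $(h-x)/(h'-x)$ increases with $x$. Lowering $h$ thus shifts the normalized density to the right and lowers its distribution function $g(h,\cdot)$. Also,

$$
\partial_tg=\frac{h}{(h-t)\Gamma(h)}.
$$

Put $P=G\cap\{t>0\}$. Since $h$ decreases during a run,

$$
\dot\Psi\le-\frac{h}{\Gamma(h)}\int_P(1-t^*)\,d\mu .
$$

The cap is violated throughout the run, so

$$
\int_Pt\,d\mu\ge\kappa\alpha(G)m=h\,\alpha(G)r\ge h\int_Pt^*\,d\mu .
$$

It follows that $-\dot m=\int_P(h-t)\,d\mu\le h\int_P(1-t^*)\,d\mu$. Hence $\dot\Psi\le\dot m/\Gamma(\kappa m/r)$. Integrating over all runs so far gives

$$
\Psi+\int_m^1\frac{dx}{\Gamma(\kappa x/r)}\le1-r .
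$$

This inequality passes to limits by bounded convergence. Together with (5), it prevents $m$ from falling below $\rho$. In particular, $h\ge1/r>1$ throughout.

Positive rates in $G$ fall at speed at least $1/r-1$, so each run ends in finite time. Each cap holds once in every cycle and therefore holds in the limit. ∎

**Sweeps.** For the converse, the auditor makes the rule release blocks that the joint repair would keep. It names a shrinking sequence of sets, and the joint repair needs to discard only the last.

Fix a set $S$ in the test population, parameters $\eta\in(0,1)$ and $c>0$, and an integer $N$. Put $v_i=\eta+(1-\eta)i/N$ and $S_N=S$. For $i=N,\dots,0$, a *sweep* does the following.

1. Name $S_i$ with target $c(v_i-\eta)\mu(S)$, and let the rule respond.
2. If $i\ge1$, choose $S_{i-1}\subset S_i$ with measure $v_{i-1}\mu(S)$ and the same mean keep rate as $S_i$.

We call $S_i\setminus S_{i-1}$ the $i$th *slice* and $S_0$ the *discard*. The targets satisfy (3) for any $H$ that misses the discard and fills a fraction $cr$ of each slice.

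**Lemma 3.2 (Sweep bound).** *Suppose that before the sweep the mean keep rate on $S$ is at most $x$ and retention is at most $M$. At all later times, the mean on the discard is at most $\kappa\ell$, and the mean on slice $i$ is at most*

$$
\min\{x,\ \kappa Mc\,(1-\eta/v_i)\}+\kappa\ell .
$$

*Proof.* Responses only lower the keep rate, and each split preserves its mean. The mean on $S_i$ is therefore at most $x$. Divide the cap for $S_i$ by $\mu(S_i)=v_i\mu(S)$ and use (2). This bounds the mean by $\kappa\ell+\kappa Mc(1-\eta/v_i)$, which equals $\kappa\ell$ at $i=0$. Each slice inherits the mean of $S_i$, and protection prevents any later increase. ∎

Below, $o(1)$ denotes an error that vanishes as $N\to\infty$ and $\ell\to0$, uniformly over rules, with the other parameters fixed.

*Proof of necessity.* Split the first type into $n$ batches of equal measure. Sweep them in turn with $\eta=1-r$ and $c=1/r$. Taking $H$ to be the union of the slices shows that the audit is $r$-repairable.

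Suppose retention before a batch is at most $M+o(1)$, where $M\ge\rho$. Put $h=\kappa M/r$. The assumption $\rho\ge1/\kappa$ gives $hr\ge1$, so $h(1-\eta/v)$ reaches one at $v=\eta h/(h-1)\le1$. By Lemma 3.2, the batch ends with mean keep rate at most

$$
\int_\eta^1\min\{1,h(1-\eta/v)\}\,dv+o(1)=1-\eta\,\Gamma(h)+o(1).
$$

Define $M_0=1$ and, as long as $M_{i-1}\ge\rho$,

$$
M_i=M_{i-1}-\frac{1-r}{n}\,\Gamma(\kappa M_{i-1}/r).
$$

Bounding the keep rate on unswept batches by one, induction shows that retention after $i$ batches is at most $M_i+o(1)$. If $M_i\ge\rho$ for all $i\le n$, then

$$
1-r=\sum_{i=1}^n\frac{M_{i-1}-M_i}{\Gamma(\kappa M_{i-1}/r)}
\le\int_\rho^1\frac{dx}{\Gamma(\kappa x/r)}+O(1/n).
$$

The inequality holds because the sum is a Riemann sum of mesh $O(1/n)$ on a subinterval of $[\rho,1]$. When (5) fails, this is impossible for large $n$. Some $M_i$ is then below $\rho$, and $R_\kappa(r)\le M_i<\rho$. ∎

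## 4 The Power Law

When the joint repair must release more, the auditor can revisit the same accounts and the losses compound.

**Theorem 4.1 (Power law).** *For all $\kappa>1$ and $0<r<1$, with $p=\kappa/(\kappa-1)$,*

$$
r^p\le R_\kappa(r)\le e\,r^p .
$$

*The left inequality is achieved by a rule that does not know $r$.*

A rule that meets the caps at $\kappa=1$ meets them at every larger $\kappa$. Letting $\kappa\downarrow1$ therefore gives $R_1(r)=0$ for every $r<1$. Without tolerance, an arbitrarily cheap joint repair can cost the whole screen when it is made sequentially.

**Group contraction.** When a named group violates its cap, multiply the keep rate on that group by the one factor that restores equality. Cycle through the named groups and deploy the limit, as before.

*Proof of the left inequality.* Let $E^*$ denote expectation under the probability measure $t^*\mu/r$. We maintain the invariant

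$$
\ln m\le\kappa\,E^*[\ln t],\qquad m>0,
$$

which holds initially. It implies that $t>0$ almost everywhere on $\{t^*>0\}$. A violating group has $\alpha(G)<1$, so $t^*$, and hence $t$, has mass outside $G$. The required factor therefore exists.

Apply the factor $e^{-\lambda}$ continuously. Then $\ln m$ falls at rate $\int_Gt\,d\mu/m\ge\kappa\alpha(G)$, while $E^*[\ln t]$ falls at rate at most $\alpha(G)$. This preserves the invariant. Jensen's inequality gives $E^*[\ln t]\le\ln(m/r)$, so $m\ge r^p$. Both statements pass to limits by monotone convergence. ∎

**Repeated sweeps.** We now build an audit that makes this calculation nearly tight for every rule. The factor $e$ comes from the following reverse Jensen inequality, proved in Appendix A.

**Lemma 4.2 (Logarithmic moment).** *Let $W\in(0,1]$ have a log-concave survival function $x\mapsto\Pr(W>x)$ on $[0,1]$. Then $\ln E[W]-E[\ln W]\le1-E[W]$.*

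*Proof of the right inequality.* Fix $n$ and put $1-\eta=r^{1/n}$.

*The audit.* Start with one cell, the whole first type. At stage $j=1,\dots,n$, sweep every cell with parameters $\eta$ and $c=(1-\eta)^{-j}$. The slices become the new cells. Then name each new cell $S$ with target $(1-\eta)^{-j}\mu(S)$.

Let $H$ be the union of the final cells. It has measure $r$ and fills a fraction $(1-\eta)^{n-j}=cr$ of each stage-$j$ cell. All targets satisfy (3), so the audit is $r$-repairable.

*A comparison process.* Let $V_1,\dots,V_n$ be independent and uniform on $(\eta,1]$, and put

$$
Z_j=\frac{1-\eta/V_j}{1-\eta}\in(0,1],\qquad\theta=E[Z_j]<1 .
$$

Note that $\theta\to1$ as $n\to\infty$. We evolve a random variable $Y$ and a deterministic ceiling $L$, starting from $Y=1$ and $L=\kappa$. For $j=1,\dots,n$, perform these steps.

- **Cut.** While $\kappa E[Y]\le\theta L$, replace $Y$ by $\min(Y,\theta L)$ and $L$ by $\theta L$.
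- **Stage.** Replace $Y$ by $\min(Y,LZ_j)$.

Each loop of cuts ends, because $Y>0$ implies $E[\min(Y,L)]/L\to1$ as $L\to0$. At all times,

$$
Y\le L,\qquad\theta^2\le\kappa E[Y]/L\le1. \tag{7}
$$

To check the lower bound, use primes for values after a step. A cut has $Y'\ge\theta Y$, so it does not lower the ratio in (7). A stage starts with ratio above $\theta$ and has $Y'\ge YZ_j$, so it ends with ratio above $\theta^2$.

After $j$ stages, write $M=(1-\eta)^jE[Y]$. Rounding $V_1,\dots,V_j$ up to the sweep grid selects a uniformly random stage-$j$ cell. We claim that its mean keep rate is at most $Y+o(1)$, uniformly in the $V_i$. The discards contribute at most $\kappa\ell$, so the claim implies $m\le M+o(1)$.

We prove the claim by induction over the steps.

- For a cut, the cell's own cap bounds its mean by $\kappa(1-\eta)^{-j}m+\kappa\ell\le\kappa E[Y]+o(1)\le\theta L+o(1)$.
- For stage $j$, Lemma 3.2 bounds the new cell's mean by $\min(Y,\kappa E[Y]Z_j)+o(1)$, and $\kappa E[Y]\le L$.

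Thus $R_\kappa(r)$ is at most the final value of $M$.

*Evaluating the process.* The distribution function of $Z_j$ is

$$
F(z)=\frac{\eta z}{1-(1-\eta)z},\qquad\text{so}\qquad\frac{F(z)}z=\eta+(1-\eta)F(z).
$$

In a stage, conditional on $Y$, the mean of $\ln(Y/Y')$ is $\int_0^{Y/L}F(z)\,dz/z$, and the mean of $Y-Y'$ is $L\int_0^{Y/L}F(z)\,dz$. Therefore

$$
E\Big[\ln\frac Y{Y'}\Big]=\frac{E[Y]-(1-\eta)E[Y']}L=\frac{E[Y]}L\Big(1-\frac{M'}M\Big). \tag{8}
$$

In a cut, $\ln(Y/Y')\ge(Y-Y')/L$, so the first expression in (8) is at least the last.

Both kinds of step have $M'/M\ge\theta(1-\eta)$. Apply (7) and the inequality $1-u\ge u\ln(1/u)$, and sum over all steps. At the end,

$$
E[\ln Y]\le\sigma\ln M,\qquad\sigma=\theta^3(1-\eta)/\kappa. \tag{9}
$$

The final $Y$ is a minimum of constants and independent rescaled copies of $Z_1$. The function $1-F$ is log-concave, because $-\ln(1-F)$ has the increasing derivative $\eta/[(1-z)(1-(1-\eta)z)]$. Hence $Y/L$ has a log-concave survival function. By (7), its mean is at least $\sigma$. Lemma 4.2 and (9) give

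$$
\ln M=\ln r+\ln E[Y]\le\ln r+\sigma\ln M+1-\sigma .
$$

So $R_\kappa(r)\le M\le e\,r^{1/(1-\sigma)}$. As $n\to\infty$, $\sigma\to1/\kappa$ and the exponent tends to $p$. ∎

## 5 Several Measurement Units

Common contraction acts identically in count, value, and loss. Selective repair does not, and an auditor can exploit the difference.

Fix $d\in\{1,2,3\}$ of these units, and write $\mu_w$, $\alpha_w$, and $m_w$ for the quantities in unit $w$. Each named group now comes with the unit in which its cap is imposed. The audit is $r$-repairable if one keep rate meets all its caps with $\kappa=1$ and retains at least $r$ in each of the $d$ units.

**Theorem 5.1 (Units compound).** *Fix $\kappa>1$. As $r\to0$, the best guarantee on $\min_wm_w$ for a protected rule that knows $r$ is $r^{dp+o(1)}$. If loss is one of the units, the same holds for retained contested capture.*

*Proof sketch.* The auditor chooses a population in which each unit is dominated by a different type of account. It drives down retention on one type, uses a cap to transfer that loss to the next type, and starts again in the next unit. The matching rule releases each account in proportion to its importance in the violated unit. One relative entropy then controls all units together. Appendix B gives the full proof. ∎

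## 6 Related Work, Limitations, and Conclusion

**Related work.** Objections, their group levels, pointwise protection, and common contraction are due to Tavory et al. [1]. They analyze one repair against a fixed baseline and show that protection is free for certain value and loss penalties. The zero-gap group in Proposition 2.1 is borrowed from their converse for gap contraction.

The closest mathematical result is the saturation invariant of Diakonikolas et al. [3] for list-decodable estimation. Their filter only lowers weights. Under a factor-two safety condition, it keeps total weight at least the square of the inlier fraction. The left inequality of Theorem 4.1 is the analogue for general $\kappa$, and its proof is the usual multiplicative-weights argument [4]. We claim no novelty for that argument. Our contributions are the matching bound against all rules, the exact frontier, and the exponent for several units.

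The shifted update (6) and the use of nested sets come from online covering [5]. Our caps also depend on the remaining mass, which causes the compounding and makes the optimal shift vary with retention. Bhattacharya et al. [6] follow mixed packing and covering constraints by information projections, a technique we use in Appendix B. They allow movement in both directions and bound total movement. The sweep is modeled on the Azéma–Yor construction of a martingale with an extremal running maximum [7]. Appendix A uses a classical comparison with exponential survival curves [8].

In fair learning, Kearns et al. [9] alternate between an auditor and a learner that can revise its decisions freely. Globus-Harris et al. [10] add newly discovered groups while keeping their errors from rising. Hu et al. [11] repair several attributes in sequence by transporting scores, and Salem et al. [12] impose monotonicity over time as a fairness requirement in online optimization. We know of no earlier determination of the cost of sequential repair when every subgroup is protected.

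**Scope of the guarantees.** The frontier is exact for floors of at least $1/\kappa$. Below that range we determine it within a factor $e$, and for several units we determine only the exponent. Retention equals contested capture in the loss unit and can differ from it in the others. All results concern expected rates under fixed criteria and known unit weights.

**Scope of the hard audits.** The matching constructions use many small groups and let the baseline objection level tend to zero. Restricted audits may be cheaper, although the example in Section 2 shows compounding with two large groups. We report no experiments.

**Conclusion.** Protection of every subgroup makes each release irreversible. At high floors, Theorem 3.1 gives its exact cost, about twice the joint loss at $\kappa=5/4$. For deeper repairs, retention follows a power law whose exponent is set by the tolerance and the number of audited units.

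## Ethical Considerations

The cost of a late repair is no reason to ignore a newly identified group. It supports searching for affected groups before deployment and repairing known groups together. A high retention floor also keeps contested blocks in force, so the choice of floor and tolerance needs its own justification.

## A The Logarithmic Moment Bound

*Proof of Lemma 4.2.* The case $E[W]=1$ is immediate. Otherwise choose $\gamma>0$ with $E[W]=u(\gamma)$, where $u(\gamma)=(1-e^{-\gamma})/\gamma$. Write $\bar F(x)=\Pr(W>x)$.

The function $\ln\bar F(x)+\gamma x$ is concave and vanishes at zero. Hence $\bar F(x)-e^{-\gamma x}$ is first nonnegative and then nonpositive on $[0,1]$. Its integral is zero, so its integral against the decreasing function $1/x$ is nonnegative. Thus

$$
-E[\ln W]=\int_0^1\frac{1-\bar F(x)}x\,dx\le\int_0^1\frac{1-e^{-\gamma x}}x\,dx=\int_0^\gamma u(x)\,dx .
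$$

It remains to show that

$$
f(\gamma)=\int_0^\gamma u(x)\,dx+\ln u(\gamma)+u(\gamma)-1
$$

is nonpositive. We have $f(0+)=0$. Put $v=1/u$, so that $v-\gamma=ve^{-\gamma}$ and $v'=v(1-v+\gamma)/\gamma$. Then

$$
f'(\gamma)=\frac1v-\frac{v'(1+v)}{v^2}=\frac{v(v-\gamma)-1}{\gamma v}.
$$

Finally, $v(v-\gamma)=v^2e^{-\gamma}=\big(\gamma/(2\sinh(\gamma/2))\big)^2\le1$. ∎

## B Proof for Several Units

**The rule.** Fix $\zeta\in(0,1/p)$, and let $r_w=m_w(t^*)\ge r$. A *guess* assigns to each unit a number $z_w\in[r,1]$ that is a power of $1-\zeta$. There are $O((1+\ln(1/r))^d)$ guesses. At least one is *correct*, meaning that $(1-\zeta)z_w\le r_w\le z_w$ for all $w$.

For each guess, let $\nu=\sum_w\mu_w/z_w$, and let $\phi_w\in[0,1]$ be the density of $\mu_w/z_w$ with respect to $\nu$. Maintain a function $y$ and a clock $T$, starting from $y\equiv r$ and $T=0$. The keep rate is $t=e^{-T}y/r$. Cycle through the following corrections, running each until equality holds.

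1. If a group $G$ named in unit $w$ has $\int_Gy\,d\mu_w>\alpha_w(G)z_w$, run $\dot y=-\phi_w\mathbf 1_Gy$ with the clock stopped.
2. If a unit $w$ has $\int y\,d\mu_w<z_w/\kappa$, run $\dot y=\phi_wy$ with $\dot T=1$.

Each correction ends in finite time, because $\phi_w>0$ holds $\mu_w$-almost everywhere. Neither raises $t$, because $\phi_w\le1$. If the clock exceeds

$$
T_{\max}=\frac{d\ln(1/r)}{1/p-\zeta},
$$

set $t=0$ permanently, which meets every cap. Otherwise $t$ and $T$ converge monotonically, so $y$ converges boundedly. The limit needs neither correction. It therefore meets all the caps and has $m_w\ge e^{-T_{\max}}/\kappa$ in every unit.

We show that a correct guess never exceeds $T_{\max}$. Put

$$
\Phi=\int\Big(t^*\ln\frac{t^*}y-t^*+y\Big)d\nu .
$$

The integrand is nonnegative, and initially

$$
\Phi\le\sum_w\frac{r_w\ln(1/r)-r_w+r}{z_w}\le d\ln(1/r).
$$

During the first correction, $\dot\Phi=\int_G(t^*-y)\,d\mu_w/z_w\le0$. During the second,

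$$
\dot\Phi=\int(y-t^*)\,\frac{d\mu_w}{z_w}\le\frac1\kappa-(1-\zeta)=-\Big(\frac1p-\zeta\Big).
$$

By Fatou's lemma, passing to a limit does not increase $\Phi$. Hence $T\le T_{\max}$.

Deploy the average of the keep rates over all guesses. This rule is protected and meets the caps, which are linear. Its retention in each unit is at least $e^{-T_{\max}}/\kappa$ divided by the number of guesses. Letting $r\to0$ and then $\zeta\to0$ gives $r^{dp+o(1)}$.

**The audit.** For large $\omega$, define three types of account.

| Type | Relative frequency | $(a,b)$ |
|---|---|---|
| Count | $1$ | $(1,1)$ |
| Value | $1/\omega$ | $(\omega^2,\omega^2)$ |
| Loss | $1/\omega$ | $(1,\omega^3)$ |

Keep the types $K_1,\dots,K_d$ that match the audited units, with loss last if it is present. Add a much more frequent background type with $(a,b)=(4\omega^3,2\omega^3)$. Set the budget to the total value of the $K_w$.

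The baseline blocks exactly these types, and the harm criterion passes them. Each $\mu_w$ is uniform and positive on every $K_{w'}$, and $\mu_w(K_w)\to1$ as $\omega\to\infty$. Let $\ell$ be the largest of the $d$ baseline levels. It can be arbitrarily small, and padding with background accounts realizes the share (2) in any chosen unit.

For $w=1,\dots,d$, do the following in unit $w$.

1. Run the audit of Section 4 on $K_w$, with its targets multiplied by $\mu_w(K_w)$.
2. If $w<d$, name $K_{w+1}$ with target $\mu_w(K_{w+1})$.

The union $H$ of the final cells fills a fraction $r$ of each $K_w$. Every target satisfies (3) in its own unit, so the audit is $r$-repairable.

Retention in unit $w$ differs from the mean keep rate on $K_w$ by at most $1-\mu_w(K_w)$. This error vanishes as $\omega\to\infty$ and can be absorbed in the $o(1)$ terms of Section 4. The comparison process there is homogeneous: if the mean on $K_w$ starts at most $x$, we start it from $Y=x$ and $L=\kappa x$.

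Step 1 therefore leaves $m_w\le e\,r^px$, up to an arbitrarily small error. Step 2 bounds the mean on $K_{w+1}$ by $\kappa m_w$. By induction, no protected rule guarantees more than $\kappa^{d-1}e^d\,r^{dp}$ in the last unit. This proves Theorem 5.1. ∎
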